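# Sharp Thresholds for the Blind Identification of Kronecker Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to recover the topology of a dynamic network whose Granger causality graph is the Kronecker product of two random graphs and whose impulse responses follow a stable kernel prior. With $p$ nodes, exact recovery from one trajectory has a sharp threshold at an explicit multiple of $\sqrt{p\log p}$ samples, although no impulse response can be estimated from $o(p)$ samples. A polynomial-time estimator attains this threshold. We also find the sharp threshold in the blind case, where the position of each node in the product is unknown. For a wide range of edge densities the two thresholds coincide.

## 1 Introduction

A dynamic network records which components of a multivariate time series are needed to predict which others. Kernel-based prediction error methods estimate such a network by modeling its impulse responses as Gaussian processes and tuning their scale factors by marginal likelihood (Pillonetto et al., 2011; Chiuso and Pillonetto, 2012). Finite-sample guarantees for recovering the graph usually rest on sparsity (Bento et al., 2010) or on estimating each coefficient (Vu et al., 2025). In a dense random network with $p$ nodes, stability makes the coefficients of order $p^{-1/2}$, and such guarantees then ask for at least order $p$ samples.

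A Kronecker structure offers a way around this cost. It can be imposed on the parameters (Tsiligkaridis et al., 2013) or only on the graph (Zorzi, 2020). Zorzi (2022) developed the second option for directed networks with infinite impulse responses. He derived a maximum entropy kernel for them and found in simulations that it recovers the topology better than a sparse kernel. That work does not quantify the gain. It also assumes that the module of each node, and its role in the module, are given. In the work that introduced Kronecker graphs as a network model, this correspondence is one of the unknowns (Leskovec et al., 2010; see also Liao et al., 2023).

This paper settles both issues for dense random factors. We show that the structure reduces the necessary length of the trajectory from at least order $p$ to order $\sqrt{p\log p}$. We compute the exact constant with and without the correspondence. The kernel enters only through its Hilbert–Schmidt norm, and the result holds in closed loop without a weak-coupling assumption.

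Two lines of work are closest to ours. In static regression, a common support can be recovered under a Gaussian prior from fewer measurements than its size (Khanna and Murthy, 2017), and Ramesh et al. (2019) found the optimal order for independent designs. Here the regressors are generated by the unknown coefficients themselves. In graph matching, sharp thresholds for a hidden permutation were found by Wu et al. (2021) and Ganassali (2022), and we borrow from the latter the second moment argument over transpositions. Here no reference graph is observed. Schaub et al. (2019) study blind recovery of a block model from diffusion snapshots, which is a different observation model.

Section 2 describes the model and Section 3 states the main theorem. Section 4 analyzes the closed-loop covariances, from which Section 5 builds an edge statistic. Sections 6 and 7 prove the two halves of the theorem. Section 8 concludes.

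### Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the sum of the absolute entries. The entrywise product is $\circ$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\mathbf e_a$ is a coordinate vector.

We put $n=\sqrt p$ and let $p\to\infty$. Constants $C,c>0$ do not depend on $p$, and $\tilde O$ hides powers of $\log p$. An event holds *w.h.p.* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/p$.

For a centered Gaussian vector $x$ with covariance of bounded norm we use three standard facts (Vershynin, 2018; Janson, 1997).

- *Concentration.* An $L$-Lipschitz function of $x$ is within $CL\sqrt t$ of its mean with probability at least $1-2e^{-t}$. A function that is Lipschitz only on an event of overwhelming probability is first replaced by a Lipschitz extension.
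- *Hanson–Wright.* With the same probability, $x^\top Bx$ is within $C(\sqrt t\|B\|_F+t\|B\|)$ of its mean.
- *Hypercontractivity.* W.o.p., a polynomial of bounded degree is within $\tilde O(1)$ standard deviations of its mean.

## 2 Random Kronecker Models

Consider the model
$$
y(t)=G(z)y(t)+e(t),\qquad t\ge1,\qquad G(z)=\sum_{r\ge1}G_rz^{-r},\tag{1}
$$
where $y(t)\in\mathbb R^p$, $y(t)=0$ for $t\le0$, and $e$ is standard white Gaussian noise. Let $g^{[ab]}=([G_r]_{ab})_{r\ge1}$. Node $b$ conditionally Granger causes node $a$ when $g^{[ab]}\neq0$.

Let $p=p_1p_2$. A *labelling* is a bijection $\sigma:a\mapsto(h_a,k_a)$ from the nodes onto $\{1,\dots,p_1\}\times\{1,\dots,p_2\}$. Two adjacency matrices $E=(E_1,E_2)$ and a labelling define the topology
$$
A=A(E,\sigma),\qquad A_{ab}=[E_1]_{h_ah_b}[E_2]_{k_ak_b}.
$$
A *line* is a set $\{a:h_a=h\}$ or a set $\{a:k_a=k\}$. The lines of the first kind are the modules.

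**Assumption 1.** The ratio $p_1/p_2$ is fixed. Each $E_i$ has unit diagonal and independent Bernoulli$(q_i)$ entries elsewhere, with $q_i\in(0,1)$ fixed. The labelling is uniform, and $E_1,E_2,\sigma$ are independent.

Put $q=q_1q_2$ and $\tau=1/(qp)$, so that $1/\tau$ is the typical degree.

**Assumption 2.** Given $A$, the $g^{[ab]}$ are independent centered Gaussian processes with kernels $\tau A_{ab}P$. The fixed kernel $P\ne0$ satisfies $P_{rr}\le Ce^{-cr}$ and
$$
\varrho(\omega):=\hat P(\omega,\omega)<1\quad\text{for all }\omega,\qquad\text{where }\hat P(\omega,\omega')=\sum_{r,s\ge1}P_{rs}e^{-ir\omega+is\omega'}.
$$

This is the kernel $\frac{\lambda_{hj}\gamma_{kl}}{\lambda_{hj}+\gamma_{kl}}P$ of Zorzi (2022), with $\lambda_{hj}=2\tau[E_1]_{hj}$ and $\gamma_{kl}=2\tau[E_2]_{kl}$. Lemma 5 shows that the spectral density of each node tends to $1/(1-\varrho)$. The condition $\varrho<1$ is thus what keeps this limit finite.

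We also allow $A$ to be replaced in Assumption 2 by any *profile* $U\in[0,1]^{p\times p}$. All trajectories in the proofs are shorter than $p$, so we delete the lags beyond $p$. This changes $P$ by an exponentially small amount, and makes $G$ a linear function of a finite standard Gaussian vector $\xi$.

**Lemma 1.** *There are constants $C$, $k$ and $\vartheta<1$ with the following property. If the row and column sums of $U$ are at most $(1+o(1))qp$, then w.o.p.*
$$
\|G(z)\|\le C,\qquad\|G(z)^k\|\le\tfrac12\qquad\text{for all }|z|\ge\vartheta.\tag{2}
$$

*Proof.* We adapt the comparison method of Bandeira and van Handel (2016). Choose $\vartheta$ so close to one that $\rho=\max_{|z|=\vartheta}\sum P_{rs}z^{-r}\bar z^{-s}<1$. Fix $|z|=\vartheta$ and $k$, and let $m=\lceil\log^2p\rceil$. Let $d=(1+o(1))qp$ bound the row and column sums. Let $Y$ be a real standard Gaussian matrix of order $d'=\lceil d\rceil+2km$.

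Expand $\mathbb E\operatorname{tr}(G^kG^{*k})^m$ over closed walks, grouped by their pattern of coinciding indices. By Wick's formula, a walk contributes in absolute value at most $(\tau\rho)^{km}\prod U_{ab}$ times the contribution of the same pattern for $Y$. The product is over the distinct entries used.

For a pattern with $v$ vertices, summing along a spanning tree bounds the total of these products by $pd^{v-1}$. For $Y$ there are at least $d'd^{v-1}$ walks with that pattern. Hence
$$
\mathbb E\|G(z)^k\|^{2m}\le p(\tau\rho)^{km}\,\mathbb E\|Y^k\|^{2m}.
$$
Bai and Yin (1986) proved that $\limsup\|(Y/\sqrt{d'})^k\|\le k+1$ almost surely. Concentration on $\{\|Y\|\le3\sqrt{d'}\}$ then gives $\mathbb E\|Y^k\|^{2m}\le(k+2)^{2m}d'^{km}$. By Markov's inequality, $\|G(z)^k\|\le2(k+2)\rho^{k/2}$ w.o.p.

Apply this with $k=1$ and with a large fixed $k$. A polynomially fine net of the circle and the maximum principle give (2). ∎

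The next proposition shows what cannot be learned from a short trajectory.

**Proposition 2.** *Suppose that $y(1),\dots,y(N)$ are observed, with $N=o(p)$.*

*(i) Every estimator, even one that is given $A$, satisfies $\mathbb E\|\hat g^{[ab]}-g^{[ab]}\|^2\ge(1-o(1))\mathbb E\|g^{[ab]}\|^2$.*

*(ii) If Assumption 1 is replaced by independent Bernoulli$(q)$ entries of $A$, every estimator of $A_{ab}$ errs with probability at least $\min\{q,1-q\}-o(1)$.*

*Proof.* Draw $A$ and $G$, but generate the data with $g^{[ab]}$ set to zero. The reduced network satisfies (2) w.h.p. On that event, the conditional Kullback–Leibler divergence of these data from the true ones is at most $CN\|g^{[ab]}\|_1^2$, which has mean $O(N/p)$. By Pinsker's inequality, the two joint laws are at total variation distance $o(1)$.

Under the modified law, the data are independent of $g^{[ab]}$ given $A$. Since $g^{[ab]}/\sqrt\tau$ has bounded fourth moment, its true posterior mean tends to zero in mean square. This proves (i). In case (ii) the modified data are independent of $A_{ab}$. ∎

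## 3 Problem Formulation and Main Result

**Problem 3.** The parameters $p_1,p_2,q_1,q_2,P$ are known and $y(1),\dots,y(N)$ are observed. Recover $A$ exactly. In the *labelled* problem $\sigma$ is given. In the *blind* problem it is not.

Define
$$
\kappa_{\rm L}=\max\Big\{\frac{p_1}{q_2p_2},\frac{p_2}{q_1p_1}\Big\},\qquad
\kappa_{\rm B}=\max\Big\{\kappa_{\rm L},\frac{3}{16q(1-q_1)},\frac{3}{16q(1-q_2)},\frac1{4q(1-q)}\Big\}.
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold and fix $\varepsilon\in(0,1)$. Put $\kappa=\kappa_{\rm L}$ in the labelled problem, $\kappa=\kappa_{\rm B}$ in the blind problem, and*
$$
N^\star=\frac{4q}{\|P\|_F}\sqrt{\kappa\,p\log p}.
$$

*(i) If $N\ge(1+\varepsilon)N^\star$, some estimator satisfies $\mathbb P(\hat A=A)\to1$. In the labelled problem it can be computed in $O(Np^2)$ operations.*

*(ii) If $N\le(1-\varepsilon)N^\star$, every estimator satisfies $\mathbb P(\hat A=A)\to0$.*

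The blind estimator also recovers the lines and both factors, up to renaming indices and exchanging the factors (Lemma 8).

**Remark.** If $q_1=q_2\in[0.27,0.75]$, then $\kappa_{\rm B}=\kappa_{\rm L}$ for every ratio $p_1/p_2$. The organization of the network can then be discovered at no first-order cost in data. This range contains the density $0.6$ of the experiments in Zorzi (2022). The cost can be positive: for $p_1=p_2$ and $q_1=q_2=0.9$, the blind problem needs about 44% more data.

**Remark.** The maximum a posteriori topology has the smallest error probability. It maximizes the marginal likelihood times the prior probability of $A$. Hence this kernel-based criterion, optimized globally, attains both thresholds.

Since data can be discarded, we assume from now on that $N\sim(1\pm\varepsilon)N^\star$. Thus $N\asymp n\sqrt{\log p}$. The proofs show that each entry of $A$ behaves as if it were observed in Gaussian noise of variance $1/\nu$, where
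$$
\nu=\tfrac12\tau^2N^2\|P\|_F^2\sim(1\pm\varepsilon)^2\,\frac{8\kappa\log p}{p}.\tag{3}
$$

Call the factors, and the topologies they generate, *typical* if for $i=1,2$:

- $\|E_i-q_iJ\|\le C\sqrt n$;
- the row and column sums of $E_i$ are $(q_i+O(n^{-1/3}))p_i$;
- the off-diagonal entries of $E_iE_i^\top$, $E_i^\top E_i$ and $E_i^2$ are $(q_i^2+O(n^{-1/3}))p_i$.

The true factors are typical w.h.p. Except when computing posterior probabilities, we condition on them and on $\sigma$.

## 4 Closed-Loop Covariances

A profile is *regular* if its row and column sums are $(1+O(n^{-1/3}))qp$ and $\|U-qJ\|\le Cn^{3/2}$. A pair $a\ne b$ is *generic* if the $(a,b)$ and $(b,a)$ entries of $UU^\top$, $U^\top U$ and $U^2$ are within $n^{-1/4}p$ of $q^2p$.

For regular $U$, these three matrices are within $Cpn^{3/2}$ of $q^2pJ$ in Frobenius norm. Hence all but $o(p^2)$ pairs are generic. A typical topology is regular, and its non-collinear pairs are generic.

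Let $W(z)$ be the causal spectral factor with $|W(e^{i\omega})|^2=1-\varrho(\omega)$. Increasing $\vartheta<1$ if necessary, $W$ and $1/W$ are analytic on $|z|\ge\vartheta$. We work with the filtered data
$$
x(t)=W(z)y(t)=H(z)e(t),\qquad H(z)=W(z)(I-G(z))^{-1}=\sum_{r\ge0}H_rz^{-r}.
$$
Given $G$, the stationary covariances are $\Gamma_r=\sum_sH_{r+s}H_s^\top$, and the spectral density is $\Phi(\omega)=\sum_r\Gamma_re^{-ir\omega}$. Define constants $\alpha_{rs}$ by
$$
\sum_{r,s\in\mathbb Z}\alpha_{rs}e^{-ir\omega+is\omega'}=q\sum_{j,j'\ge0,\ j+j'\ge2}\hat P(\omega,\omega')^j\,\overline{\hat P(\omega,\omega')}^{\,j'}.
$$
The series converges because $|\hat P|\le\max\varrho<1$.

**Lemma 5.** *The following hold w.o.p., uniformly over regular profiles.*

*(a) $\|H_r\|\le C\vartheta^r$, and the off-diagonal entries of $H_rH_s^\top$ are $\tilde O(\vartheta^{r+s}/n)$. For fixed $r,s$, its diagonal entries are within $o(1)$ of a common constant.*

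*(b) Uniformly in $\omega$, $\max_a|\Phi_{aa}(\omega)-1|=o(1)$ and $\sum_a|\Phi_{aa}(\omega)-1|=O(n^{3/2})$.*

*(c) For fixed $r,s$ there is a constant $c_{rs}$ with $\|\Gamma_r\circ\Gamma_s-\delta_{r0}\delta_{s0}I-c_{rs}J/p\|=o(1)$.*

*(d) For fixed $r,s\ge1$ there is a deterministic matrix $\bar\Theta$ with entries $O(\tau)$, equal to $\tau(P_{rs}U_{ab}+\alpha_{rs}+o(1))$ at generic pairs. For $m\ge1$ and any given family of $p^{Cm}$ matrices $B$ with zero diagonal, all members satisfy*
$$
\langle B,\Gamma_r\circ\Gamma_s-\bar\Theta\rangle=\tilde O(\tau\sqrt m\|B\|_F),\qquad\langle B,\Gamma_r\rangle=\tilde O(\sqrt m\|B\|_F/n).
$$

*Proof. Fluctuations.* On the event (2), $(I-G(z))^{-1}$ is bounded. Cauchy's formula and the resolvent identity give $\|H_r\|\le C\vartheta^r$. They also show that $\xi\mapsto H_rH_s^\top$ is $C\vartheta^{r+s}/n$-Lipschitz in Frobenius norm.

Conjugating $G$ by a diagonal sign matrix preserves its law and (2). Extend the map to all $\xi$ by Kirszbraun's theorem, and average the extension over these symmetries. Its off-diagonal entries then have mean zero. Concentration gives the off-diagonal bound in (a) for $r,s\le p$, and larger indices are absorbed by increasing $\vartheta$. The same argument for $\Gamma_r$ gives the second bound in (d).

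Now clip the off-diagonal entries of the extended $\Gamma_r$ at $\pm(\log p)/n$, which changes nothing w.o.p. Then $\langle B,\Gamma_r\circ\Gamma_s\rangle$ is $\tilde O(\tau\|B\|_F)$-Lipschitz. This gives the first bound in (d), with $\bar\Theta$ the off-diagonal part of the mean. Taking a net of rank-one matrices shows that the off-diagonal part of $\Gamma_r\circ\Gamma_s$ is within $\tilde O(1/n)$ of its mean in operator norm.

*Means.* Truncate the Neumann series of $(I-G)^{-1}$ after a fixed number of terms. On (2), the remainder has Lipschitz constant $\epsilon/n$, with $\epsilon\to0$ as that number grows. By sign symmetry, it changes the off-diagonal entries of $\Phi$ by $O(\epsilon/n)$ in mean-square norm. It therefore suffices to evaluate, for $a\neq b$,
$$
\mathbb E\big[(G^kG^{*l})_{ab}(\omega)\,\overline{(G^{k'}G^{*l'})_{ab}(\omega')}\big].
$$
This is a sum over pairs of walks from $a$ to $b$, in which each entry of $G$ must occur an even number of times. If the total length is $2j$, each term is $O(\tau^j)$ and has at most $j-1$ free vertices. The sum is thus $O(\tau)$. Its leading terms are trees in which every edge is one entry of $G$, used twice.

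In such a tree each walk runs once along the path from $a$ to $b$. Every other edge is crossed twice by one walk, first by a factor $G$ and then by a factor $G^*$. All factors $G$ come first. So the path has $j$ forward edges followed by $j'$ backward edges, for some $j,j'$. Each walk makes at most one out-and-back excursion, at the turning vertex.

An excursion of length $l$ contributes $\varrho^l+o(1)$, and the sum over $l$ cancels $|W|^2$. A path of one edge contributes $\tau U_{ab}\hat P$ or $\tau U_{ba}\overline{\hat P}$. A longer path contributes $\tau(q\hat P^j\overline{\hat P}{}^{j'}+o(1))$. For two edges this uses genericity. For more edges it follows on replacing a middle factor $U$ by $qJ$. Taking Fourier coefficients, the mean of $[\Gamma_r\circ\Gamma_s]_{ab}$ at a generic pair is
$$
\tau\big(P_{rs}U_{ab}+P_{-r,-s}U_{ba}+\alpha_{rs}+o(1)\big),\tag{4}
$$
where $P_{rs}=0$ unless $r,s\ge1$. This completes (d). For a diagonal entry of $H_rH_s^\top$ the trees have one pinned vertex, and their weights depend asymptotically only on the row and column sums. This completes (a).

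*Proof of (b).* Let $R=(I-G(e^{i\omega}))^{-1}$. Let $g$ be row $a$ of $G(e^{i\omega})$, and let $R'$ be the resolvent with that row set to zero. Then $R'$ is independent of $g$ and is bounded w.o.p. by Lemma 1. Moreover,
$$
\mathbf e_a^\top R=\mathbf e_a^\top+\frac{gR'}{1-gR'\mathbf e_a},\qquad gR'\mathbf e_a=\tilde O(1/n).
$$
Hanson–Wright gives $\|gR'\|^2=\tau\varrho\sum_bU_{ab}[R'R'^*]_{bb}+\tilde O(1/n)$. Since $R-R'$ is bounded and has rank one, we may replace $R'$ by $R$ in this sum. The diagonal $\phi$ of $\Phi$ thus satisfies, entrywise,
$$
(I-\varrho\tau U)(\phi-\mathbf 1)=\varrho(\tau U\mathbf 1-\mathbf 1)+\tilde O(1/n).
$$
The matrix on the left has a bounded inverse in both $\ell_\infty$ and $\ell_2$. The right side is $o(1)$ in $\ell_\infty$ and $O(\sqrt n)$ in $\ell_2$. Cauchy–Schwarz and a net in $\omega$ give (b).

Finally, (c) follows from (b), (4) and $\tau\|U-qJ\|=o(1)$. The non-generic pairs and the errors in (4) contribute $o(1)$ in Frobenius norm. ∎

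## 5 An Edge Statistic

Fix integers $K\ge2$ and $w$ such that the leading $w\times w$ block $P_w$ of $P$ is nonzero. Take a stretch of data of length $N'\asymp N$. Cut it into $K$ epochs of length $T\sim N'/K$, each preceded by a gap of length $\lceil\log^2p\rceil$.

For $a\ne b$, let $c^i_{ab}\in\mathbb R^w$ have entries
$$
c^i_{ab}(r)=T^{-1/2}\sum_{t\in\text{epoch }i}x_a(t)x_b(t-r),\qquad r=1,\dots,w,
$$
and put $c^i_{aa}=0$. Define $Z_{aa}=1$ and
$$
Z_{ab}=\frac1{s_0}\sum_{i<j}(c^i_{ab})^\top P_w\,c^j_{ab}-\frac{\sum_{r,s=1}^wP_{rs}\alpha_{rs}}{\|P_w\|_F^2},\qquad s_0=\tau T\binom K2\|P_w\|_F^2.\tag{5}
$$
Omitting the terms $i=j$ is a familiar device in high-dimensional testing (Chen and Qin, 2010). The subtracted constant removes the effect of indirect paths. Put
$$
\nu_Z=\tau^2T^2\binom K2\|P_w\|_F^2.
$$
The ratio $\nu_Z/\nu$ can be made arbitrarily close to one by taking $K,w$ large and $N'/N$ close to one.

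For each epoch, replace the noise before its gap by an independent, infinitely long copy. By Lemma 5(a), w.o.p. this changes $Z$ by less than every power of $1/p$. We may therefore assume that, given $G$, all epochs are independent stationary segments.

For typical factors and a labelling, let $[\Omega_1]_{ab}=[E_1]_{h_ah_b}-q_1$ and $[\Omega_2]_{ab}=[E_2]_{k_ak_b}-q_2$. A *masked topology* is a matrix
$$
(q_1J+D_1\Omega_1D_1)\circ(q_2J+D_2\Omega_2D_2),\tag{6}
$$
where $D_1,D_2$ are diagonal $0$–$1$ matrices. The choice $D_1=D_2=I$ gives the topology itself.

A family of at most $p^{Cm}$ matrices $B$ with entries in $[-1,1]$ is *admissible of level* $m\in[1,p]$ if each member satisfies the following conditions.

1. $\|B\|_1\le Cmp$, and the pairs that are collinear in the true labelling contribute $o(mp)$ to this norm.
2. $\|B\mathbf 1\|^2+\|B^\top\mathbf 1\|^2=o(mp^2)$.
3. Either $\|B\|_F\le Cn$, or $B$ is a difference of two masked topologies.

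Condition 3 implies $\|B\|\le Cn^{3/2}$.

**Proposition 6.** *Fix $\delta>0$ and an admissible family of level $m$. There is an event $\mathcal G$ of overwhelming probability, depending only on $G$ and the epochs of $Z$, such that for each member $B$ and $0\le t\le Cmp$,*
$$
\mathbb P\big(|\langle B,Z-A\rangle|\ge t+\delta mp,\ \mathcal G\ \big|\ G\big)\le2\exp\Big(-\frac{\nu_Zt^2}{2(\|B\|_F^2+\delta mp)}\Big).
$$

*Proof.* The diagonal of $B$ plays no role and is set to zero. Lemma 5(d) and condition 1 give $\langle B,\mathbb E[Z|G]-A\rangle=o(mp)$ throughout the family.

Condition on $G$. Let $\bar c$ and $\mathcal C$ be the mean and the covariance operator of the array $c^i$. The martingale decomposition over epochs is
$$
\langle B,Z-\mathbb E[Z|G]\rangle=\frac1{s_0}\sum_{j=1}^K\langle F_j,c^j-\bar c\rangle,\qquad[F_j]_{ab}=B_{ab}P_w\Big(\sum_{i<j}c^i_{ab}+(K-j)\bar c_{ab}\Big).
$$
For an array $F$, let $\|F\|$ be the largest operator norm of its $w$ slices. The variable $\langle F,c^j\rangle$ is a quadratic form in $x$, with Frobenius norm $O(\|F\|_F)$ and operator norm $O(\|F\|/\sqrt T)$. Hence $\|\mathcal C\|\le C$. Diagonalizing the form gives
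$$
\log\mathbb E\,e^{\lambda\langle F,c^j-\bar c\rangle}\le(1+o(1))\tfrac12\lambda^2\langle F,\mathcal CF\rangle\qquad\text{if }|\lambda|\,\|F\|=o(\sqrt T).\tag{7}
$$
We claim that w.o.p., throughout the family,
$$
\langle F_j,\mathcal CF_j\rangle\le(j-1)\|P_w\|_F^2\|B\|_F^2+o(mp),\qquad\|F_j\|=\tilde O(n^{5/4}).\tag{8}
$$
Given (8), apply (7) successively to the epochs and use Chernoff's bound. The required $\lambda$ is $O(\nu_Z/s_0)=O(N/p)$, so (7) applies. Since $s_0^{-2}\binom K2\|P_w\|_F^2=1/\nu_Z$, the proposition follows.

*First bound in (8).* The entries of $\bar c$ are $\tilde O(\sqrt N/n)=o(1)$, so the mean of $F_j$ is negligible. The centered part contributes $(j-1)\operatorname{tr}(\mathcal C\mathcal B\mathcal C\mathcal B)$ in expectation, where $\mathcal B$ multiplies entry $(a,b)$ by $B_{ab}P_w$. By Wick's formula,
$$
\operatorname{Cov}(c_{ab}(r),c_{a'b'}(s))=\sum_{|u|<T}\Big(1-\frac{|u|}T\Big)\Big([\Gamma_u]_{aa'}[\Gamma_{u-r+s}]_{bb'}+[\Gamma_{u+s}]_{ab'}[\Gamma_{u-r}]_{ba'}\Big).
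$$
The trace contains products of two such sums, with indices $(u,r,s)$ and $(u',r',s')$ and weights $P_{rr'}P_{ss'}$. All bounds below decay exponentially in $u$ and $u'$, so we may keep these fixed.

A product of two first terms gives $\langle B,\Theta B\Theta'^\top\rangle$, and a product of two second terms gives $\langle B,\Theta B^\top\Theta'^\top\rangle$. Here $\Theta,\Theta'$ are matrices as in Lemma 5(c). By condition 2, these expressions are $o(mp)$ unless both matrices have an identity part. For the first product this requires $u=u'=0$, $r=s$ and $r'=s'$, which gives $\|P_w\|_F^2\|B\|_F^2+o(mp)$ in total. For the second product it is impossible, because $r+s>0$.

A mixed product has the form $\sum_{a\neq b}B_{ab}f_{ab}^\top Bf'_{ab}$. Each of $f_{ab},f'_{ab}$ is the entrywise product of row $a$ of one covariance matrix and row $b$ of another, and has norm $\tilde O(1/n)$. The sum is $\tilde O(\|B\|_1\|B\|/p)=o(mp)$.

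This proves the first bound in expectation. W.o.p. the data matrix of each epoch has norm $O(n)$. On that event $\langle F_j,\mathcal CF_j\rangle^{1/2}$ is $O(n/\sqrt N)$-Lipschitz in the data. A deviation of $\epsilon\sqrt{mp}$ therefore has probability at most $2e^{-c\epsilon^2mN}$, which allows a union bound over the family.

*Second bound in (8).* Let $c$ be one slice of some $c^i$. Its entries are $\tilde O(1)$ w.o.p., which settles the case $\|B\|_F\le Cn$. By (6), it remains to bound $\Omega\circ c$ for $\Omega=\Omega_1$, $\Omega_2$ and $\Omega_1\circ\Omega_2$, uniformly over $p^{O(p)}$ factors and labellings.

W.o.p. every submatrix of the data formed by $O(n)$ nodes has squared norm $\tilde O(n)$. Up to a diagonal of size $O(\sqrt N)$, the matrix $\Omega_1\circ c$ has blocks $T^{-1/2}([E_1]_{hj}-q_1)X_h^\top X'_j$, where $X_h,X_j'$ are such submatrices. Its norm is $\tilde O(\|E_1-q_1J\|\,n/\sqrt T)=\tilde O(n)$. The same holds for $\Omega_2$.

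Let $\Omega=\Omega_1\circ\Omega_2$, so that $\|\Omega\|\le Cn$. Take $u,v\in\{0,\pm1\}^p$ and put $l=\|u\|\|v\|$. The quantity $u^\top(\Omega\circ c)v/l$ is trivially $\tilde O(l)$. Its conditional mean is $\tilde O(\sqrt T)$ by Lemma 5(d). Hanson–Wright with $t=Cp\log p$ bounds it uniformly by $\tilde O(n+n^{5/2}/l)$. The smaller of the two bounds is $\tilde O(n^{5/4})$.

Every unit vector is a combination of normalized sign vectors with total weight $O(\sqrt{\log p})$. This gives the same bound for the operator norm. The slices of $\bar c$ are covered by Lemma 5(d) and a net. ∎

## 6 Recovery Above the Threshold

We prove Theorem 4(i). Reserve a small fixed fraction of the data for a pilot statistic $Z'$, and compute $Z$ from the rest. By (3), the parameters can be chosen so that
$$
\nu_Z\ge(1+\varepsilon)\frac{8\kappa\log p}p,\qquad\nu_{Z'}\ge\frac{c\log p}p.\tag{9}
$$

### 6.1 The labelled problem

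Order the nodes so that $A=E_1\otimes E_2$. For $h\ne j$, set $[\tilde E_1]_{hj}=1$ exactly when $\langle\mathbf e_h\mathbf e_j^\top\otimes J,Z'\rangle>q_2p_2^2/2$. Define $\tilde E_2$ symmetrically. By Proposition 6 at level one, each entry is wrong with probability at most $p^{-c}$. So w.h.p. there are at most $p^{1-c/2}$ errors.

Now set $[\hat E_1]_{hj}=1$ exactly when
$$
\langle\mathbf e_h\mathbf e_j^\top\otimes\tilde E_2,Z\rangle>q_2p_2^2/2,
$$
and define $\hat E_2$ symmetrically. All diagonals are set to one. The total cost is $O(Np^2)$.

Replacing $\tilde E_2$ by $E_2$ changes the left side by $\langle B,Z\rangle$, with $\|B\|_1\le p^{1-c/2}$. Given $G$ and the pilot data, this is a Gaussian polynomial of degree four. Its mean is $\tilde O(\|B\|_1)$, and its variance is $O(\|B\|_1/\nu_Z)$ because $\|\mathcal C\|\le C$. Hence it is $o(p)$ w.o.p.

With $E_2$ in place, Proposition 6 and (9) bound each error probability by
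$$
2\exp\big(-(1-O(\delta))\nu_Zq_2p_2^2/8\big)\le p^{-1-\varepsilon/2}.
$$
The second factor is treated in the same way. There are $O(p)$ entries, so all are correct w.h.p.

### 6.2 The blind problem

The estimator has three stages.

1. For each typical pair of factors $E'$, put on a list one matrix $A(E',\sigma')$ that maximizes $\langle A(E',\sigma'),Z\rangle$ over $\sigma'$.
2. Let $\tilde A$ maximize $\langle\cdot,Z'\rangle$ over the list.
3. Let $\hat A$ minimize $\|Z-A'\|_F$ over the typical $A'$ with $\|A'-\tilde A\|_1\le\delta_0p^2/2$. The constant $\delta_0$ is chosen in Lemma 8.

**Lemma 7.** *W.h.p., $\|\tilde A-A\|_1=o(p^2)$.*

*Proof.* Consider the true factors and any labelling $\sigma'=(h',k')$, and put $A'=A(E,\sigma')$. Let $\mathcal N_1=\{a:h'_a=h_a\}$ and $\mathcal N_2=\{a:k'_a=k_a\}$. Let $\bar A$ be the true topology masked by these sets as in (6). Put $\chi_i(a,b)=0$ if $a,b\in\mathcal N_i$ and $\chi_i(a,b)=1$ otherwise, and define
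$$
v=q\sum_{a,b}\Big(1-q_1^{\chi_1(a,b)}q_2^{\chi_2(a,b)}\Big).
$$
We claim that w.h.p. over $E$, uniformly in $\sigma'$,
$$
\langle A',A\rangle,\ \langle A',\bar A\rangle,\ \langle A,\bar A\rangle,\ \langle\bar A,\bar A\rangle\ =\ qp^2-v+o(p^2).\tag{10}
$$

To see this, take $s=\lceil\log^2p\rceil$ quadruples $(h_a,h'_a,k_a,k'_a)$. Suppose that the sets $\{h_a,h'_a\}$ are pairwise disjoint, and so are the sets $\{k_a,k'_a\}$. In each of the four inner products, the $s(s-1)$ terms with $a\neq b$ are independent and have means $q\,q_1^{\chi_1}q_2^{\chi_2}$. By Hoeffding's inequality, their average is within $o(1)$ of its mean simultaneously for all of the at most $p^{2s}$ choices. For any $\sigma'$, a random sample of $s$ nodes satisfies the disjointness condition with probability $1-O(s^2/n)$. Averaging over samples proves (10).

It follows that $\|A'-A\|_1=2v+o(p^2)$ and $\|A'-\bar A\|_F^2=v+o(p^2)$. If $\sigma'$ scores at least as well as $\sigma$, then
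$$
\langle A'-\bar A,Z-A\rangle+\langle\bar A-A,Z-A\rangle\ge v-o(p^2).
$$
Differences of masked topologies form an admissible family of level $p$. There are at most $4^p$ matrices $\bar A$, so the second term is $o(p^2)$ for all of them w.h.p. Fix $\epsilon>0$. If $v\ge\epsilon p^2$, the first term reaches $v-o(p^2)$ with probability at most $\exp(-(1-o(1))\nu_Zv/2)$ on $\mathcal G$.

Let $m_1$, $m_2$ and $m_3$ count the nodes at which only $h$, only $k$, and both coordinates change. Then
$$
v\ge qp\,[m_1(1-q_1)+m_2(1-q_2)+m_3(1-q)].
$$
By (9),
$$
\nu_Zv/2\ge(1+\varepsilon)\big[\tfrac12(m_1+m_2)+m_3\big]\log p.
$$
At most $C^pp^{(m_1+m_2)/2+m_3}$ labellings have given sets $\mathcal N_1,\mathcal N_2$. A union bound excludes every $\sigma'$ with $v\ge\epsilon p^2$. Thus w.h.p. the list contains a matrix within $o(p^2)$ of $A$.

The list has $e^{O(p)}$ members and is independent of $Z'$ given $G$. By Proposition 6, w.h.p. every member $A''$ satisfies
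$$
\langle A''-A,Z'\rangle=-\tfrac12\|A''-A\|_1+o(p^2).
$$
The lemma follows. ∎

The next lemma counts the topologies near the true one. It explains the constant $\kappa_{\rm B}$.

**Lemma 8.** *For every $\eta>0$ there are $\gamma,\delta_0>0$ such that the following holds for large $p$ and typical $A$.*

*(i) No other typical topology is within $\ell_1$ distance $\gamma p$ of $A$. The representation of $A$ by typical factors is unique up to renaming indices and exchanging the factors.*

*(ii) For $\gamma p\le d\le\delta_0p^2$, at most $p^{(1+\eta)\kappa_{\rm B}d/p}$ typical $A'$ satisfy $\|A'-A\|_1\le d$. Each differs from $A$ at $O(d/n)$ pairs that are collinear in $\sigma$.*

*Proof.* Take $\gamma$ small and $\delta_0=\gamma^4$. In this proof the implied constants depend on $\gamma$ only where indicated. Let $A'=A(E',\sigma')$ be within distance $d\le\delta_0p^2$ of $A$.

A node is *displaced* if its row or its column changes in more than $\gamma p$ places, and *stable* otherwise. There are $m_0\le2d/(\gamma p)$ displaced nodes. A line of either labelling is *heavy* if more than a fraction $\gamma$ of it is displaced, and *light* otherwise. There are $s=O(m_0/(\gamma n))=O(\gamma^2n)$ heavy lines.

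*Matching the lines.* Up to $o(p)$, two rows of a typical topology have inner product $qq_2p$ if the nodes share $h$, $qq_1p$ if they share $k$, and $q^2p$ otherwise. So two stable nodes are collinear in $\sigma$ exactly when they are collinear in $\sigma'$. Pairwise collinear nodes lie on one line. Hence the lines with at least two stable nodes are matched bijectively, and matched lines have the same stable nodes.

Two lines that meet at a stable node are matched to lines of different kinds. Any two light lines of one kind meet a common line at stable nodes. On light lines, the matching therefore either preserves both kinds or exchanges them. An exchange forces $p_1=p_2$, by the sizes of the lines, and $q_1=q_2$, by the inner products. In that case we exchange the factors of $A'$.

We can now rename the indices of $A'$ so that matched light lines have the same index. A *core* node is a stable node on two light lines. It has the same label in $\sigma$ and $\sigma'$. Only $O(m_0/\gamma)=O(\gamma^2p)$ nodes lie outside the core.

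*The cost of a change.* A *flip* is an entry with two light indices at which $E'_i\ne E_i$. Let $f_i$ be the number of flips in factor $i$. A flip in $E_1$ changes at least $(1-O(\gamma))q_2p_2^2$ entries between core nodes, and symmetrically for $E_2$. Thus $f_i=O(d/p)$. At most $f_1f_2$ entries are counted for both factors.

If $d\le\gamma p$, all nodes are in the core and there are no flips, which proves (i). In general, each flip and each node outside the core affects $O(n)$ collinear pairs. This proves the last claim of (ii).

Say that an index $h'$ is *close* to $h$ if row $h'$ of $E'_1$ and row $h$ of $E_1$, or the corresponding columns, have inner product above $(q_1^2+\sqrt\gamma)p_1$. Define closeness for the second factor in the same way. Since $\|E_1-q_1J\|\le C\sqrt n$, each $h'$ is close to $O(1/\gamma)$ indices. A light line $h'$ contains a core node, so row and column $h'$ of the factor change in only $O(\gamma n)$ places. Hence a light $h'$ is close to $h$ exactly when $h'=h$.

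Give node $a$ type 0 if both of its new coordinates are close to the old ones. Give it type 1 if only the first is not close, type 2 if only the second is not, and type 3 if neither is. Let $m_i$ count the nodes of type $i\geq1$.

On core columns $b$, row $a$ of $A'$ equals $[E'_1]_{h'_ah_b}[E'_2]_{k'_ak_b}$. The inner product of this vector with row $a$ of $A$ factorizes. A node of type 1 therefore changes at least $(1-O(\sqrt\gamma))2q(1-q_1)p$ core entries of its row, and as many of its column. For types 2 and 3, replace $q_1$ by $q_2$ and by $q$. Such nodes are displaced, so none of these entries is counted twice. Adding the flips and using the definition of $\kappa_{\rm B}$ gives
$$
f_1+f_2+\tfrac34(m_1+m_2)+m_3\le(1+O(\sqrt\gamma))\,\kappa_{\rm B}d/p.\tag{11}
$$

*Counting.* First specify the heavy indices and their rows and columns in $E'$, in $e^{O(ns)}$ ways. Then specify the flips, in $(Cp)^{f_1+f_2}$ ways. This determines $E'$ and the closeness relation.

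Next, for each heavy index, specify the nodes that receive it as a close coordinate. There are $e^{O(ns/\gamma)}$ possibilities. Given its type, the new label of a node now has at most $1$, $Cn$, $Cn$ or $p$ possible values.

Finally, follow the nontrivial cycles of $a\mapsto\sigma^{-1}(\sigma'(a))$. Their lengths and the types of their nodes have $e^{O(m_0/\gamma)}$ possibilities. Cycles that meet a heavy line are started there, at total cost $e^{O(ns)}$.

Any other cycle has no node of type 0. Its starting node costs a factor $p$, and its last destination is forced. If it has a node of type 3, put that node last, which cancels the factor $p$. Otherwise a cycle of length $l\ge2$ has at most $p(Cn)^{l-1}\le C^lp^{3l/4}$ possibilities.

The total is at most $e^{O_\gamma(d/p)}$ times $p$ raised to the left side of (11). Summing over the values of the counts costs another factor $e^{O_\gamma(d/p)}$. This proves (ii). ∎

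We can now finish the proof of Theorem 4(i). Take $\eta$ small compared with $\varepsilon$. By Lemma 7, w.h.p. $A$ is a candidate in stage 3 and all candidates lie within $\delta_0p^2$ of it. A candidate at distance $d$ can be chosen only if $\langle A'-A,Z-A\rangle\ge d/2$.

Group the typical $A'$ with $\gamma p\le d\le\delta_0p^2$ into shells in which $d$ varies by a factor $1+\eta$. The differences $A'-A$ in one shell form an admissible family of level $\lceil d/p\rceil$. The size bound and condition 1 come from Lemma 8. Condition 2 holds because the row and column sums of $A'-A$ are $o(p)$.

Apply Proposition 6 with $\delta$ small compared with $\eta\gamma$. A shell produces an error with probability at most
$$
p^{(1+O(\eta))\kappa_{\rm B}d/p}\exp\big(-(1-O(\eta))\nu_Zd/8\big)\le p^{-cd/p}.
$$
The sum over the shells tends to zero. ∎

## 7 The Marginal Likelihood Below the Threshold

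We prove Theorem 4(ii). Let $x_a\in\mathbb R^N$ be the filtered trajectory of node $a$, and let $S$ be the $N\times N$ delay matrix. Put
$$
\mathcal L(X)=\sum_{r,s}P_{rs}S^rX(S^s)^\top,\qquad V_a=\mathsf W\mathsf W^\top+\tau\sum_bU_{ab}\mathcal L(x_bx_b^\top),
$$
where $\mathsf W$ is the lower triangular Toeplitz matrix of the filter $W$. Note that $V_a\ge cI$.

Since $G$ is strictly causal, the map from $x$ to the filtered noise has Jacobian one. Integrating out the impulse responses gives the exact density under the profile $U$:
$$
\mathbf p_U=(2\pi)^{-Np/2}e^{-\ell(U)},\qquad\ell(U)=\tfrac12\sum_a\big(\log\det V_a+x_a^\top V_a^{-1}x_a\big).
$$
For a direction $B$, put $M_a=\tau\sum_bB_{ab}\mathcal L(x_bx_b^\top)$, and define $M_a'$ from $B'$ in the same way. The Hessian of $\ell$ is
$$
\ell''_U(B,B')=\sum_a\Big[x_a^\top V_a^{-1}M_aV_a^{-1}M'_aV_a^{-1}x_a-\tfrac12\operatorname{tr}(V_a^{-1}M_aV_a^{-1}M'_a)\Big].\tag{12}
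$$

Since $\|A-qJ\|\le Cn^{3/2}$, at least half of the nodes have row sum $qp+O(n^{3/2})$. A *swap* exchanges the labels of two such nodes. We consider the following families of moves $A\mapsto A+\Delta_i$, together with the two obtained by interchanging the factors.

| Move | Number $\mathcal M$ | $d\sim\lVert\Delta_i\rVert_F^2$ |
|---|---|---|
| flip an off-diagonal entry of $E_1$ | $\asymp p$ | $q_2p_2^2$ |
| swap two nodes with the same $k$ | $\asymp p^{3/2}$ | $8q(1-q_1)p$ |
| swap two non-collinear nodes | $\asymp p^2$ | $8q(1-q)p$ |

The limits of $p\log\mathcal M/(d\log p)$ are the terms that define $\kappa_{\rm B}$, and the flips give $\kappa_{\rm L}$. Fix a family that attains $\kappa$. By (3),
$$
\mathcal I:=\nu d\le8(1-\varepsilon)\log\mathcal M,\qquad\mathcal I\asymp\log p.\tag{13}
$$
Two flips are *disjoint* if they lie in different rows of the factor. Two swaps are disjoint if they share no node.

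**Lemma 9.** *Let the data be generated by any regular profile. W.o.p., for all moves $i,j$, all $U$ in the triangle with vertices $A$, $A+\Delta_i$, $A+\Delta_j$, and all $B,B'\in\{\Delta_i,\Delta_j\}$,*
$$
\ell''_U(B,B')=\nu\langle B,B'\rangle+o(\log p).
$$
*If the moves are disjoint, then also $\ell''_U(\Delta_i,\Delta_j)=\tilde O(n^{-1/2})$.*

*Proof.* A polynomially fine net reduces the claim to fixed $i,j,U$. Condition on a $G$ that satisfies (2) and Lemma 5. The covariance of $x$ is bounded above and below. Its time blocks $\Gamma(t,s)$ satisfy
$$
\|\Gamma(t,s)\|\le C\vartheta^{|t-s|},\qquad\|\Gamma(t,s)-\Gamma_{t-s}\|\le C\vartheta^{t+s}.
$$
Its node blocks satisfy $\|\Sigma_{aa}-I\|_F=o(\sqrt N)$ and $\|\Sigma_{ab}\|=\tilde O(1/n)$ for $a\ne b$. Since $|W|^2+\varrho=1$, the matrix $\bar V_a=\mathbb EV_a$ satisfies $cI\le\bar V_a\le CI$ and $\|\bar V_a-I\|_F=o(\sqrt N)$.

By polarization, it suffices to consider $\ell_U''(B,B)$ for $B=\Delta_i$, $\Delta_j$ and $\Delta_i+\Delta_j$. We have $\ell''_U(B,B)=\mathcal T_1-\mathcal T_2/2$, where
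$$
\mathcal T_1=\sum_a\|V_a^{-1/2}M_aV_a^{-1}x_a\|^2,\qquad\mathcal T_2=\sum_a\|V_a^{-1/2}M_aV_a^{-1/2}\|_F^2.
$$
We show that both equal $2\nu\|B\|_F^2+o(\log p)$. Write $\bar{\mathcal T}_1,\bar{\mathcal T}_2$ for the same sums with $\bar V_a$ in place of $V_a$.

For flips, $B$ has $O(n)$ nonzero rows, to which we assign size $n_a=n$. For swaps, the rows of the swapped nodes are *long*, with $n_a=p$. The other rows are *short*, with $n_a=1$, and are supported on the swapped nodes. In all cases row $a$ has $O(n_a)$ nonzero entries, $B_{aa}=0$, and $\sum n_a=O(p)$.

*Step 1: expectations.* Let $\beta$ be row $a$ of $B$ and let $Q=\sum_b\beta_bx_bx_b^\top$. We first check that
$$
\|\mathbb EQ\|_F^2=o(N^2n_a),\qquad(\mathbf 1^\top\beta)^2=o(pn_a).\tag{14}
$$
For rows that are not long, this follows from $\|\mathbb EQ\|=O(n_a)$ and $n=o(N)$. For a long row, $\mathbf 1^\top\beta=O(n^{3/2})$. By Lemma 5(b), the stationary part of $\mathbb EQ$ has norm $O(n^{3/2})$. The transient part has entries $O(p\vartheta^{t+s})$, which are $o(p)$ for fixed $t,s$ by Lemma 5(a). This gives (14), and also $\|\mathbb EQ\|=o(p)$.

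Next,
$$
\operatorname{Cov}(Q_{ts},Q_{t's'})=\beta^\top\big[\Gamma(t,t')\circ\Gamma(s,s')+\Gamma(t,s')\circ\Gamma(s,t')\big]\beta.
$$
So the covariance operator of $Q$ has norm $O(n_a)$. By Lemma 5(c) and (14), the variance of $[\mathcal L(Q)]_{ts}$ is $\|P\|_F^2\|\beta\|^2+o(n_a)$ when $t$, $s$ and $|t-s|$ tend to infinity. Consequently,
$$
\mathbb E\|\Lambda_1\mathcal L(Q)\Lambda_2\|_F^2=N^2\big(\|P\|_F^2\|\beta\|^2+o(n_a)\big)\tag{15}
$$
for all bounded deterministic $\Lambda_1,\Lambda_2$ within $o(\sqrt N)$ of $I$ in Frobenius norm. Indeed, for such matrices $\|\Lambda_1\otimes\Lambda_2-I\|_F=o(N)$. This evaluates $\mathbb E\bar{\mathcal T}_2$.

For $\bar{\mathcal T}_1$, write $x_b=x'_b+\Sigma_{ba}\Sigma_{aa}^{-1}x_a$ for $b\neq a$, where the $x'_b$ are independent of $x_a$. Let $Q'$ be formed from the $x'_b$. The regression matrices have norm $\tilde O(1/n)$, so
$$
\mathbb E\big[\|Q-Q'\|_F^2\,\big|\,x_a\big]=\tilde O\big(Nn_a\|x_a\|^2/p+n_a^2\|x_a\|^4/p^2\big).\tag{16}
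$$
Even after multiplication by $\|x_a\|^2$, this has mean $o(N^2n_a)$. We may therefore replace $Q$ by $Q'$, integrate over $x_a$, and return to $Q$. Then (15) applies with $\Lambda_2=\bar V_a^{-1}\Sigma_{aa}^{1/2}$. Both expectations are $2\nu\|B\|_F^2+o(\log p)$.

*Step 2: concentration.* Hanson–Wright and a net show that the following bounds hold w.o.p.

- $\|x_a\|^2=O(N)$ for every $a$.
- The data submatrix on the support of row $a$ has squared norm $O(N+n_a)$.
- $\|Q-\mathbb EQ\|=O(N+\sqrt{Nn_a})$ for every row.
- The matrix with columns $\bar V_a^{-1}x_a$ has norm $O(n)$.

On this event, $\|M_a\|$ is $o(1)$ for long rows and $\tilde O(1/n)$ for the others. Also, $Q$ is $O(\sqrt{N+n_a})$-Lipschitz in the data. The squared Lipschitz constant of $\bar{\mathcal T}_2^{1/2}$ is thus $O(\tau^2pN)=o(1)$.

For $\bar{\mathcal T}_1^{1/2}$, varying the last factor $x_a$ contributes $O(\max_a\|M_a\|^2)=o(1)$ to the squared constant. Varying $Q$ contributes $O(\tau^2N(nN+p))$ in the rows that are not short. In the short rows it contributes $O(\tau^2Np)$, by the fourth bound and because they share a support of at most four nodes.

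Both square roots are therefore $o(1)$-Lipschitz. Concentration gives the desired values of $\bar{\mathcal T}_1$ and $\bar{\mathcal T}_2$ w.o.p.

*Step 3: restoring $V_a$.* The third bound of Step 2, applied to a row of $U$, gives $\|V_a-\bar V_a\|=O(\sqrt N/n)$. Restoring the factors $V_a^{-1/2}$ changes the sums by a factor $1+o(1)$. It remains to prove
$$
\sum_a\|M_a(V_a^{-1}-\bar V_a^{-1})x_a\|^2=o(\log p).
$$
Each term is $O(\|M_a\|^2\log p)$, which suffices except for the short rows.

For a short row $a$ and a swapped node $b$, the resolvent identity gives
$$
(S^sx_b)^\top(V_a^{-1}-\bar V_a^{-1})x_a=-u^\top(V_a-\bar V_a)v+O(N^2/p).
$$
Here $u=\bar V_a^{-1}S^sx_b$ and $v=\bar V_a^{-1}x_a$ have norm $O(\sqrt N)$. Regress all other nodes on $(x_a,x_b)$, and drop the terms of $a$ and $b$ from $V_a$. As in (16), and by hypercontractivity, this changes $V_a$ and its mean by $\tilde O(\tau N)$.

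What remains is independent of $(u,v)$. By Hanson–Wright, its centered bilinear form is $\tilde O(\tau nN)$. The displayed quantity is therefore $\tilde O(1)$, and the short rows contribute $\tilde O(p\tau^2N)=o(1)$. This proves the first claim.

*Step 4: disjoint moves.* Disjoint flips affect different rows of $A$, so (12) vanishes. For swaps we use, for $b\ne b'$,
$$
(S^rx_b)^\top V_a^{-1}S^sx_{b'}=\tilde O(\sqrt N).\tag{17}
$$
This follows from Hanson–Wright with $\bar V_a$ in place of $V_a$, together with the bound on $\|V_a-\bar V_a\|$.

In a short row, the terms of (12) are $\tau^2$ times summable combinations of products of three or two factors of the form (17). These rows contribute $\tilde O(p\tau^2N^{3/2})=\tilde O(n^{-1/2})$.

In each of the four long rows, the move that does not involve $a$ has $\|M_a\|_F+\|M_aV_a^{-1}x_a\|=\tilde O(1/n)$, by (17). For the other move this sum is $O(\sqrt{\log p})$, by the bounds on $\mathcal T_1$ and $\mathcal T_2$. Cauchy–Schwarz completes the proof. ∎

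We now show that many competitors are almost as likely as the truth. The bounds of Lemma 9 are uniform in the generating profile, so they define a single event $\mathcal E$ in the data space. Put $\zeta_i=-\ell'_A(\Delta_i)$ and $\rho_{ij}=\langle\Delta_i,\Delta_j\rangle/d$. On $\mathcal E$, for $\theta,\theta'\ge0$ with $\theta+\theta'\le1$,
$$
\log\frac{\mathbf p_{A+\theta\Delta_i+\theta'\Delta_j}}{\mathbf p_A}=\theta\zeta_i+\theta'\zeta_j-\frac{\mathcal I}2\big(\theta^2+\theta'^2+2\rho_{ij}\theta\theta'\big)+o(\log p).\tag{18}
$$
Let $\epsilon\to0$ sufficiently slowly, and define
$$
\mathcal E_i=\mathcal E\cap\{|\zeta_i-\mathcal I/2|\le\epsilon\mathcal I\},\qquad\psi_i=\frac{\mathbf p_{A+\Delta_i/2}}{\mathbf p_A}\,1_{\mathcal E_i}.
$$
The profile $A+\Delta_i/2$ is regular, so $\mathcal E$ holds w.o.p. under it. By (18), on $\mathcal E\setminus\mathcal E_i$ one of the densities $\mathbf p_{A+(1/2\pm\epsilon)\Delta_i}$ exceeds $\mathbf p_{A+\Delta_i/2}$ by a factor tending to infinity. Since densities integrate to one, $\mathbb E_A\psi_i=1-o(1)$. Also, $\psi_i\le e^{\mathcal I/8}p^{o(1)}$.

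For disjoint moves, integrate the mixed derivative over $[0,\frac12]^2$. This gives
$$
\psi_i\psi_j\le(1+o(1))\,\mathbf p_{A+\Delta_i/2+\Delta_j/2}/\mathbf p_A,
$$
so $\mathbb E_A\psi_i\psi_j\le1+o(1)$.

For other pairs, suppose that $\rho_{ij}\le\rho+o(1)$ with $\rho\ge0$. Taking $\theta=\theta'=1/(2+2\rho)$ in (18) gives $\mathbb P_A(\mathcal E_i\cap\mathcal E_j)\le e^{-\mathcal I/(4+4\rho)}p^{o(1)}$. By (13),
$$
\mathbb E_A\psi_i\psi_j\le\mathcal M^{2\rho/(1+\rho)+o(1)}.
$$

Distinct flips have disjoint supports, so $\rho=0$ for them. For swaps $\{a,a'\}$ and $\{a,a''\}$, only row and column $a$ contribute more than $O(1)$ to $\langle\Delta_i,\Delta_j\rangle$. The inner products listed in the proof of Lemma 8 give $\rho=1/4$. The exception is the non-collinear family when $a'$ and $a''$ are collinear, where we may take $\rho=1/2$. For fixed $i$, the moves that are not disjoint from it contribute as follows, up to factors $p^{o(1)}$.

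| Moves $j$ | Number | $\rho$ | Bound on $\sum_j\mathbb E_A\psi_i\psi_j$ |
|---|---|---|---|
| $j=i$ | $1$ | | $\mathcal M^{1-\varepsilon}$ |
| flips in the same row | $\mathcal M^{1/2}$ | $0$ | $\mathcal M^{1/2}$ |
| collinear swaps sharing a node | $\mathcal M^{1/3}$ | $1/4$ | $\mathcal M^{11/15}$ |
| non-collinear swaps sharing a node | $\mathcal M^{1/2}$ | $1/4$ | $\mathcal M^{9/10}$ |
| the exceptional swaps | $\mathcal M^{1/4}$ | $1/2$ | $\mathcal M^{11/12}$ |

Each bound is $o(\mathcal M)$. By Chebyshev's inequality, $\sum_i\psi_i\ge\mathcal M/2$ w.h.p. Hence at least $\mathcal M^{\varepsilon-o(1)}$ of the events $\mathcal E_i$ occur. By (18), each gives a distinct topology with $\mathbf p_{A+\Delta_i}/\mathbf p_A\ge p^{-o(1)}$.

For flips we reveal $\sigma$, which can only help, and the prior odds of $A+\Delta_i$ against $A$ are bounded below. For swaps in the blind problem the prior odds equal one. In both cases the posterior probability $\Pi(A)$ of the true topology tends to zero in probability. For any estimator and any $\delta>0$,
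$$
\mathbb P(\hat A=A)\le\mathbb P(\Pi(A)>\delta)+\delta.
$$
This proves Theorem 4(ii). ∎

## 8 Conclusions

A Kronecker structure on the support alone allows exact recovery of a dense dynamic network from order $\sqrt{p\log p}$ samples. At that length no impulse response can be estimated, and an unstructured topology cannot be guessed better than by chance. The thresholds are sharp with and without the node labels, and they agree over a wide range of densities.

The results are asymptotic and hold on average under the kernel prior, with known kernel and densities and no exogenous input. The blind estimator uses exhaustive search. Whether its threshold can be reached in polynomial time remains open.
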